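# Exact High-Speed Distances in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Weber problem with high-speed curves, travel in the plane is measured by a norm but is cheaper along given segments, rays and lines, which may be entered and left anywhere. For the Euclidean norm, the known exact methods need quadratic time to compute even one such distance.

We show that the distances from a facility to all demand points can be computed exactly and deterministically in time $O(n^{5/3+\varepsilon})$, for every $\varepsilon>0$. Here $n$ counts the curves, their intersection points and the given points. Orientations and speeds are arbitrary. The norm may be any fixed semialgebraic norm, such as the Euclidean norm or $l_p$ with rational $p$, and time is measured on an algebraic real RAM. The algorithm rests on a discretization of size $n^{3/2}\log^{O(1)}n$, which is valid for every norm.

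## 1 Introduction

Location models that mix planar and network distances are of two kinds. In the first, the network is entered at finitely many stations [7, 20]. In the second, every point of the network is a station. Körner and Schöbel [17] study the Weber problem in the second model. They find a finite dominating set for polyhedral gauges and observe that their method is limited to small instances. A related model with one fast hyperplane is treated in [6].

On a large network, even evaluating the objective function is expensive. For the Euclidean norm, Gewali, Meng, Mitchell and Ntafos [13] construct a graph of size $O(n^2)$ and find a shortest path in time $O(n^2\log n)$. Their model also allows obstacles. El Shawi, Gudmundsson and Levcopoulos [11] obtain the same bound for transportation networks. Bae and Chwa [4, 5] construct Voronoi diagrams for such networks under the Euclidean distance and under convex distances. Near-linear time is known for axis-parallel roads in the rectangular metric [14], following [3], and for approximate paths among cost-free regions [15]. We know of no subquadratic exact algorithm for the Euclidean norm, even for pairwise disjoint segments.

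In this paper we give such an algorithm (Theorem 11). It runs in time $O(n^{5/3+\varepsilon})$ for every fixed semialgebraic norm, in the plane without obstacles. The bound does not depend on speeds, angles or coordinates. It yields a subquadratic evaluation of the Weber objective, and faster solutions of Weber problems with finitely many candidate sites.

The difficulty is as follows. A shortest path splits into pieces that walk from a vertex $p$ to a road, ride along it, and walk to a vertex $q$. The length of such a piece is affine in $(p,q)$, but the formula is valid only if the access point precedes the exit point. The graphs of [11, 13] enforce this by placing all access and exit points on all roads. We avoid this in two steps. First, we identify situations in which the formula may be used although the order is wrong, because it then overestimates the distance. Second, we show that shortest paths violate the resulting coarse rules for only about $n^{3/2}$ pairs $(p,q)$, which can be listed.

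The splitting of shortest paths (Theorem 1) is due to [11, 13] in the Euclidean case and to [17] in the polyhedral case. The partition in Lemma 6 follows [19, 21], and Lemma 9 is standard range searching [10, 18]. Running Dijkstra's algorithm with dynamic closest pairs is also a known idea [9]. The new part is the discretization, that is, Lemmas 2–5 and 7 and Theorem 8.

Section 2 states the model. Section 3 studies shortest paths, and Section 4 derives the discretization. Section 5 turns it into an algorithm, which Section 6 applies to Weber problems. Section 7 lists open questions.

## 2 Weber problems with norms and high-speed curves

Let $\gamma$ be a norm on $\mathbb R^2$. Let $H$ be a finite set of segments, rays and lines, any two of which share at most one point. Each curve has a *speed factor* $\lambda\in\,]0,1[$, and $\Lambda$ denotes the family of these factors.

**Definition 1.** A *walk* from $x$ to $y$ is the segment $[x,y]$ with length $\gamma(y-x)$. A *ride* is a segment $[x,y]$ contained in a curve, with length $\lambda\gamma(y-x)$, where $\lambda$ is the factor of that curve. A *path* is a finite concatenation of walks and rides. The *high-speed distance* $d(x,y)=d_H(x,y)$ is the infimum of the lengths of paths from $x$ to $y$.

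For demand points $a_1,\dots,a_M$ with positive weights $w_m$, the Weber problem $1/\mathbb R^2/(H,\Lambda)/d_H/\sum$, in the notation of [16, 17], asks for a minimizer of
$$f_H(x)=\sum_{m=1}^M w_m\,d(a_m,x).$$

Let $V$ be a finite set containing all end points and intersection points of the curves, together with any other points of interest. Put $n=|V|+|H|$. We cut the curves at the points of $V$ and call the pieces *roads*. By planarity there are $O(n)$ roads, and a plane sweep finds them in time $O(n\log n)$. Two roads meet at most in a common end point.

For statements about running time, $\gamma$ is fixed and *semialgebraic*: its graph is described by finitely many polynomial inequalities. We use a real RAM that finds roots of polynomials of bounded degree in constant time. Constants may depend on $\gamma$ and $\varepsilon$. The symbol $\tilde O$ hides powers of $\log n$, and $O^*$ hides a factor $n^\varepsilon$ for arbitrarily small $\varepsilon>0$.

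## 3 Shortest paths in high-speed distance

Fix a road with factor $\lambda$, a point $o$ on it, and a direction vector $e$ of the road with $\gamma(e)=1$. We identify the point $o+se$ with its *position* $s$.

Let $\nu$ be one of the two Euclidean unit normals of $e$. Define a linear form $\xi$ by
$$\xi(e)=\lambda,\qquad \xi(\nu)=\min_{s\in\mathbb R}\big(\gamma(\nu+se)-\lambda s\big).$$
The minimum exists since $\lambda<1$. On the open halfplane $\langle w,\nu\rangle>0$ we have $\xi\le\gamma$, with equality at some $w_0$. For any $w$ and small $\theta>0$,
$$\xi(w_0+\theta w)\le\gamma(w_0+\theta w)\le\xi(w_0)+\theta\gamma(w).$$
Hence $\xi\le\gamma$ everywhere.

The face $\{w:\gamma(w)=\xi(w)=1\}$ of the unit ball misses $\mathbb Re$, so it lies in this halfplane. We scale its midpoint so that $\langle w,\nu\rangle=1$ and call the result a *critical vector*. There are two critical vectors for $e$, one for each $\nu$. The direction of a critical vector depends only on its form $\xi$.

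**Definition 2.** A *lane* $h=(S,e,u,v)$ consists of a closed interval $S$ of a road, a direction $e$, and critical vectors $u,v$ for $e$. It is *crossing* if $u=v$ and *turning* otherwise. Four affine functions are defined by
$$x=o+\operatorname{in}(x)\,e-\eta^-(x)\,u=o+\operatorname{out}(x)\,e+\eta^+(x)\,v .$$
Put
$$\mathrm{In}_h=\{x:\eta^-(x)\ge0,\ \operatorname{in}(x)\in S\},\qquad \mathrm{Out}_h=\{x:\eta^+(x)\ge0,\ \operatorname{out}(x)\in S\},$$
$$c_h(p,q)=\eta^-(p)\gamma(u)+\lambda\big(\operatorname{out}(q)-\operatorname{in}(p)\big)+\eta^+(q)\gamma(v).$$
The triple $(p,h,q)$ is a *hop* if $p\in\mathrm{In}_h$, $q\in\mathrm{Out}_h$ and $\operatorname{in}(p)\le\operatorname{out}(q)$.

Each interval has eight lanes. A hop describes a path of length $c_h(p,q)$, consisting of a *first leg* in direction $u$, the ride $[\operatorname{in}(p),\operatorname{out}(q)]$, and a *last leg* in direction $v$. Its reverse is a hop on the lane $(S,-e,-v,-u)$. For a crossing lane with form $\xi_h$ we have $\operatorname{in}=\operatorname{out}$, $\eta^-=-\eta^+$ and $c_h(p,q)=\xi_h(q-p)$.

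**Theorem 1.** *Any two points of $V$ are joined by a shortest path that is a chain of walks and hops between points of $V$.*

*Proof.* The walks and hops between points of $V$ form a finite graph. It therefore suffices to replace any path from $p\in V$ to $q\in V$ by a chain that is no longer. We use induction on the number $j$ of rides. The case $j=0$ is trivial.

Merge consecutive walks, and fix the sequence of roads and directions. A path is then described by its vector of access and exit positions, with rides of length zero allowed. The shortest such paths form a nonempty compact set, and we take the lexicographically smallest one. If one of its rides has length zero, induction applies.

Let $j\ge2$, and let $[z,z']$ be the walk between the first two rides. Suppose $z,z'\notin V$, so that both are interior points of their roads. If the roads are parallel, translate $z$ and $z'$ along them by the same vector. Otherwise apply to $z,z'$ a homothety centered at the intersection of the two lines. This moves at least one of the points, since roads share no interior point. For small motions in either direction the length is affine in the parameter, hence constant. This contradicts the lexicographic choice. So $z$ or $z'$ lies in $V$. We split the path there and use induction.

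Let $j=1$, and choose the lane with $\eta^-(p),\eta^+(q)\ge0$. The convex function $s\mapsto\gamma(o+se-p)-\lambda s$ is minimal at $\operatorname{in}(p)$. So we may move the access point towards $\operatorname{in}(p)$ without increasing the length. If it meets the exit point, a walk from $p$ to $q$ is no longer. If it meets an end point of the road, we split off the walk to that point and take it as the new $p$. Treating the exit point in the same way leaves a walk or a hop. □

By Theorem 1 we may shorten each unbounded road to a segment that contains all its positions $\operatorname{in}(x),\operatorname{out}(x)$ with $x$ in a bounding box of $V$. This preserves the distances within $V$. We add the new end points to $V$ and assume from now on that all roads are segments.

**Definition 3.** A hop $(p,h,q)$ with $p,q\in V$ is *tight* if $c_h(p,q)=d(p,q)<\gamma(q-p)$. A triple $(p,h,q)$ is *safe* if it is a hop or satisfies $c_h(p,q)\ge\gamma(q-p)$.

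In Theorem 1 only walks and tight hops are needed. Every safe triple has $c_h(p,q)\ge d(p,q)$. If $x$ lies on the first leg and $y$ on the last leg of a tight hop, then optimality of subpaths and the triangle inequality give
$$
\begin{aligned}
d(p,x)&=\gamma(x-p), & d(p,y)&=c_h(p,y)<\gamma(y-p),\\
d(y,q)&=\gamma(q-y), & d(x,q)&=c_h(x,q)<\gamma(q-x).
\end{aligned}\tag{1}
$$

Consider now a turning lane. Here $\eta^-=\eta^+=:\eta$, and $u+v=\tau e$ for some $\tau$. Let $\xi,\xi'$ be the forms of $u,v$. Since $\gamma$ is symmetric,
$$2\lambda\tau=(\xi+\xi')(u+v)=\gamma(u)+\xi'(u)+\gamma(v)+\xi(v)\ge0 .$$
Thus $0\le\tau\le\gamma(u)+\gamma(v)$. For $\eta(x)\ge0$ we obtain
$$\operatorname{in}(x)-\operatorname{out}(x)=\tau\eta(x)\ge0,\qquad c_h(x,x)=\eta(x)\big(\gamma(u)+\gamma(v)-\lambda\tau\big)\ge0. \tag{2}$$
Put $\omega=\tfrac12(\gamma(u)+\gamma(v)+\tau)$, so that $\omega\ge\tau$. The next lemma shows that a ride of moderately negative length does no harm.

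**Lemma 2.** *Let $h$ be a turning lane and let $\eta(p),\eta(q)\ge0$.*

*(1) If $0\le\operatorname{in}(p)-\operatorname{out}(q)\le\omega\min\{\eta(p),\eta(q)\}$, then $c_h(p,q)\ge\gamma(q-p)$.*

*(2) If $\operatorname{in}(p)\le\operatorname{in}(q)$ and $\operatorname{out}(p)\le\operatorname{out}(q)$, then $\operatorname{in}(p)<\operatorname{out}(q)$ or $c_h(p,q)\ge\gamma(q-p)$.*

*(3) There is a finite set $\Omega$ of directions, depending only on $\gamma$, with the following property. If $\eta(x)>0$, then each of the intervals*
$$]\operatorname{out}(x),\ \operatorname{out}(x)+\omega\eta(x)[\qquad\text{and}\qquad]\operatorname{in}(x)-\omega\eta(x),\ \operatorname{in}(x)[$$
*on the line of the road is hit by a ray from $x$ with direction in $\Omega$.*

*Proof.* (1) Write $\operatorname{in}(p)-\operatorname{out}(q)=\omega\theta$. Then
$$q-p=(\eta(p)-\theta)u+(\eta(q)-\theta)v+\theta(u+v-\omega e)$$
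with nonnegative coefficients. Moreover
$$\gamma(u+v-\omega e)=\omega-\tau=\gamma(u)+\gamma(v)-\omega\le\gamma(u)+\gamma(v)-\lambda\omega .$$
The triangle inequality gives the claim.

(2) By (2), the difference $\operatorname{in}(p)-\operatorname{out}(q)$ is at most $\tau\eta(p)$ and at most $\tau\eta(q)$. If it is nonnegative, part (1) applies.

(3) Write $v=\nu+v_1e$ and $u=-\nu+u_1e$, and put $g=\gamma(\nu)$. We have $\gamma(v)\ge|v_1|-g$ and $\gamma(v)-\lambda v_1\le g$. Hence $v_1\ge-2g$, and likewise $u_1\ge-2g$. Also
$$2(\omega-v_1)=(\gamma(u)+u_1)+(\gamma(v)-v_1)\ge-2g,$$
and likewise $\omega-u_1\ge-g$.

By translation and scaling we may take $x=o+\nu$. The intervals are then $]-v_1,\omega-v_1[$ and $]u_1-\omega,u_1[$. Their closures meet $[-2g,2g]$, and their length $\omega$ is at least the minimum of $\gamma$ on the Euclidean unit circle. By equivalence of norms, each subtends at $x$ an angle bounded below in terms of $\gamma$ alone. Any sufficiently dense finite set of directions serves as $\Omega$. □

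**Definition 4.** A *hub* $(h,P,Q)$ consists of a lane and sets $P\subseteq\mathrm{In}_h$, $Q\subseteq\mathrm{Out}_h$, each an intersection of $O(1)$ open or closed halfplanes, such that $(p,h,q)$ is safe for all $p\in P$, $q\in Q$. It *serves* a pair $(p,q)\in P\times Q$ if $c_h(p,q)=d(p,q)$.

**Lemma 3.** *Let $p\in\mathrm{In}_h$ and $q\in\mathrm{Out}_h$. The triple $(p,h,q)$ is safe in each of the following cases.*

*(1) $\operatorname{in}(p)\le s\le\operatorname{out}(q)$ for some $s$.*

*(2) The lane is turning and, for some $s,s'$,*
$$\operatorname{in}(p)-\omega\eta(p)\le s\le\operatorname{out}(q),\qquad \operatorname{in}(p)\le s'\le\operatorname{out}(q)+\omega\eta(q).$$

*(3) The lane is turning, a convex set $C'$ contains $S$ and a point $z$ but neither $p$ nor $q$, and $\operatorname{in}(p)\le\operatorname{in}(z)$, $\operatorname{out}(z)\le\operatorname{out}(q)$.*

*Proof.* If $\operatorname{in}(p)\le\operatorname{out}(q)$, the triple is a hop. So assume $\operatorname{in}(p)>\operatorname{out}(q)$. Case (2) is then immediate from Lemma 2(1).

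In case (3) we have $\operatorname{out}(z)<\operatorname{in}(z)$. Thus $\tau>0$, and $(\operatorname{in},\operatorname{out})$ are affine coordinates on the plane. Let $\bar p,\bar q\in S$ be the points at positions $\operatorname{in}(p),\operatorname{out}(q)$. Let $x$ have coordinates $(\operatorname{in}(p),\operatorname{out}(q))$. Then $z-x$ is a nonnegative combination of $x-\bar p$ and $x-\bar q$, so
$$x\in\operatorname{conv}\{z,\bar p,\bar q\}\subseteq C'.$$
The point $p$ lies on the ray from $\bar p$ through $x$, and $p\notin C'$. Hence $\eta(p)>\eta(x)$, and likewise $\eta(q)>\eta(x)$. Since $\operatorname{in}(p)-\operatorname{out}(q)=\tau\eta(x)$, Lemma 2(1) applies. □

For fixed $s,s',z,C'$, every condition in Lemma 3 concerns $p$ alone or $q$ alone. Cases (1) and (2) therefore each define a hub. If $C'$ is a trapezoid, its complement is a union of at most four halfplanes, and case (3) defines at most 16 hubs. To *mark* a point of a road means to create the hub of case (1) at this point for all eight lanes of the road.

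We next compare lanes whose last legs pass through a common segment. Let $\ell$ be an oriented line, $\ell^+$ one of its open sides, and $I=[z_0,z_1]\subset\ell$ with $z_0<z_1$. Let $H_I$ be a set of lanes, each satisfying
$$I\subseteq\mathrm{Out}_h,\qquad v\text{ points into }\ell^+,\qquad \operatorname{out}\text{ strictly increases along }\ell. \tag{3}$$

Let $t$ be the direction vector of $\ell$. The *slope* of a crossing lane $h\in H_I$ is $\xi_h(t)$. A point $p$ *enters* $h$ at $I$ if $\eta^-(p)\ge0$ and $\operatorname{in}(p)\in\operatorname{out}(I)$. The ray from $p$ in direction $v$ then meets $I$ in a point $x_h$, and in particular $p\notin\ell^+$.

**Lemma 4.** *Let $p$ enter the crossing lanes $h,h'\in H_I$ at $I$, and let the slope of $h'$ be at most that of $h$. If $(p,h,q)$ is a tight hop with $q\in\ell^+$ whose last leg meets $I$, then $(p,h',q)$ is a tight hop too.*

*Proof.* Let the last leg meet $I$ in $y$. The ride of a tight hop has positive length, so $x_h<y$. The affine function $\delta(w)=(\xi_{h'}-\xi_h)(w-p)$ satisfies
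$$\delta(x_h)\le0\le\delta(x_{h'}),$$
since each form is at most $\gamma$ and equals $\gamma$ on its critical direction.

If the slope of $h'$ were smaller, $\delta$ would decrease strictly along $\ell$. Then $x_{h'}\le x_h<y$ and $\delta(y)<0$. So $(p,h',y)$ would be a hop shorter than $c_h(p,y)=d(p,y)$, which is impossible.

Hence $\xi_{h'}-\xi_h$ vanishes on $t$. It is nonpositive on the critical vector of $h$ and nonnegative on that of $h'$. Both vectors point into $\ell^+$, so $\xi_{h'}=\xi_h$. The two critical directions therefore agree, and $(p,h',q)$ is a hop through $x_h$ and $y$ of the same length. □

Call a turning lane in $H_I$ *regular* if $\operatorname{in}$ also increases strictly along $\ell$. Since $\det(e,-u)=\det(e,v)$, the numbers $\det(t,-u)$ and $\det(t,v)$ then have the same sign. Thus $-u$ also points into $\ell^+$. For $p,q\in\ell^+$ and $z\in I$ define two statements:

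- $A(p,z)$: some regular $h\in H_I$ has $\operatorname{in}(z_0)\le\operatorname{in}(p)\le\operatorname{in}(z)$ and $c_h(p,z)<\gamma(z-p)$.
- $B(z,q)$: some regular $h\in H_I$ has $\operatorname{out}(z)\le\operatorname{out}(q)\le\operatorname{out}(z_1)$ and $c_h(z,q)<\gamma(q-z)$.

**Lemma 5.** *If $A(p,z)$ holds, then $d(p,z)<\gamma(z-p)$, and $A(p,z')$ holds for all $z'\ge z$ in $I$. If $B(z,q)$ holds, then $d(z,q)<\gamma(q-z)$, and $B(z',q)$ holds for all $z'\le z$ in $I$.*

*Proof.* Let $h$ witness $A(p,z)$, and take $x\in[z_0,z]$ with $\operatorname{in}(x)=\operatorname{in}(p)$. Then $p=x-\theta u$ with $\theta>0$. The function $w\mapsto c_h(p,w)-\gamma(w-p)$ is concave. It equals $c_h(x,x)\ge0$ at $x$ and is negative at $z$. So it stays negative beyond $z$, which gives $A(p,z')$.

By (2), $\operatorname{out}(p)\le\operatorname{out}(x)\le\operatorname{out}(z)$. Lemma 2(2) now gives $\operatorname{out}(x)\le\operatorname{in}(p)<\operatorname{out}(z)$. Hence $\operatorname{in}(p)\in S$, and $(p,h,z)$ is a hop of length less than $\gamma(z-p)$.

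Let $h$ witness $B(z,q)$, and take $y\in[z,z_1]$ with $\operatorname{out}(y)=\operatorname{out}(q)$. Then $q=y+\theta v$ with $\theta>0$. The concave function $w\mapsto c_h(w,q)-\gamma(q-w)$ is nonnegative at $y$ and negative at $z$, hence negative before $z$. Since $\operatorname{in}(z)\le\operatorname{in}(y)\le\operatorname{in}(q)$, Lemma 2(2) gives $\operatorname{out}(z)\le\operatorname{in}(z)<\operatorname{out}(q)$. So $(z,h,q)$ is a hop of length less than $\gamma(q-z)$. □

Thus each point has a single threshold on $I$ for each statement, however many lanes $H_I$ contains.

## 4 Discretization of shortest paths with high-speed curves

Put $k=\lceil\sqrt n\,\rceil$ and assume $k\ge4$. Choose the vertical direction so that no two points of $V$ lie on a vertical line. For a set $C$ write $n_C=|V\cap C|$.

**Lemma 6.** *In time $\tilde O(n^{3/2})$ one can construct a binary tree of closed trapezoids, called cells, with the following properties.*

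*(1) The root contains $V$, each inner cell is split by a line into its two children, and the depth is $O(\log^2n)$.*

*(2) Each leaf has $n_C\le k$. There are $\tilde O(k)$ inner cells, and their values $n_C$ sum to $\tilde O(n)$.*

*(3) The roads are cut into $\tilde O(n)$ segments, called fragments, each contained in a leaf.*

*Proof.* Start with a rectangle containing $V$ in its interior. Every cell will have two vertical walls, one of which may be a point, and its top and bottom will lie on roads or on the rectangle. Hence at most two points of $V$ lie on its boundary.

A road *spans* $C$ if it meets $\operatorname{int}C$ but has no end point there. Since roads do not cross, the spanning roads run from wall to wall and are ordered vertically. If $n_C>k$, split $C$ along the median spanning road. If there is no spanning road, split $C$ vertically through the median point of $V\cap\operatorname{int}C$.

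A split of the first kind halves the number of spanning roads and creates no new ones. A vertical split halves the number of interior points. This proves (1). Cells of equal depth have disjoint interiors, and an inner cell has more than $k-2$ interior points of $V$. This proves (2).

Cut each road wherever it meets the splitting segment of a vertical split. A road cut in $\operatorname{int}C$ has an end point in $\operatorname{int}C$, and each point is interior to $O(\log n)$ vertically split cells. At most two further roads are cut per split, at the top and the bottom. This gives $\tilde O(n)$ fragments. A fragment contained in an inner cell is contained in one of its children, so (3) holds. Spending $\tilde O(n)$ time per cell suffices. □

For each fragment fix a leaf containing it. This leaf and its ancestors form the *chain* of the fragment.

Consider an inner cell $C$ with splitting line $\ell$, a child $C'$, and an orientation of $\ell$. Let $\ell^+$ be the open side that misses $C'$. Take the lanes of all fragments whose chain contains $C'$. Keep those for which $v$ points into $\ell^+$, $\operatorname{out}$ increases along $\ell$, and the *window* $\ell\cap C\cap\mathrm{Out}_h$ has positive length.

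Store these windows in a segment tree. Each window becomes a union of $O(\log n)$ closed canonical segments, and each point of $\ell$ lies in $O(\log n)$ canonical segments of this tree.

**Definition 5.** A *gate* is a canonical segment $I$ together with the nonempty set $H_I$ of lanes whose windows use it. A *foot* of $x\in V\cap\ell^+$ is a point where a ray from $x$ with direction in $\Omega$ hits $\ell$. Let $m_I$ be the number of feet in $I$, and $m'_I$ the number of those that belong to points of $C$, both counted with multiplicity.

The *portals* of $I$ are its end points, every $\lceil m_I/k\rceil$-th foot in $I$, and every $\lceil m'_I/k\rceil$-th foot in $I$ of a point of $C$. A *gap* is an open segment between consecutive portals.

Gates satisfy (3). Each has $O(k)$ portals. A gap contains at most $m_I/k$ feet, and at most $m'_I/k$ feet of points of $C$. Furthermore,
$$\sum_{\text{all gates}}|H_I|=\tilde O(n),\qquad \sum_{\text{one tree}}m_I=\tilde O(n),\qquad\sum_{\text{one tree}}m'_I=\tilde O(n_C). \tag{4}$$

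For a crossing lane $h\in H_I$ let
$$T(h,I)=\{q\in V\cap C\cap\ell^+:\operatorname{out}(q)\in\operatorname{out}(I)\}.$$
The lane is *heavy* at $I$ if $|T(h,I)|>k$, and *light* otherwise.

We now construct a set of hubs and a list of pairs.

**(C1)** Mark the end points of all fragments. For each lane of a fragment and each $x\in V$ in the leaf of that fragment, mark $\operatorname{in}(x)$ and $\operatorname{out}(x)$ if they lie on the fragment.

**(C2)** For each gate $I=[z_0,z_1]$ and each crossing lane $h\in H_I$, mark $\operatorname{out}(z_0)$ and $\operatorname{out}(z_1)$. If $h$ is light, also mark $\operatorname{out}(q)$ for all $q\in T(h,I)$. For each $p\in V$ that enters a heavy lane at $I$, choose such a lane of smallest slope and mark $\operatorname{in}(p)$ on it.

**(C3)** For each gate $I$, turning lane $h\in H_I$ and gap $]z,z'[$, create the hubs of Lemma 3(3) for $C'$ and $z$. Also create the hub of Lemma 3(2) for $s=\operatorname{in}(z)$ and $s'=\operatorname{out}(z')$.

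**(C4)** For each gate $I$ and gap $]z,z'[$, list the pairs $(p,q)$ with $p\in V\cap\ell^+$ and $q\in V\cap C\cap\ell^+$ such that

- (a) $A(p,z)$ fails, $A(p,z')$ holds, and $q$ has a foot in the gap, or
- (b) $B(z,q)$ holds, $B(z',q)$ fails, and $p$ has a foot in the gap.

Finally, add the reverse of every hub and of every listed pair.

**Lemma 7.** *There are $\tilde O(n^{3/2})$ hubs and listed pairs. Each $p\in V$ enters a heavy lane at only $\tilde O(k)$ gates.*

*Proof.* Let $p$ enter a heavy lane $h$ at $I$, and let $q\in T(h,I)$. Since $p\notin\ell^+$ and $q\in\ell^+$, the segment $[p,q]$ meets $\ell$ in exactly one point. Both ends lie in the strip $\{x:\operatorname{out}(x)\in\operatorname{out}(I)\}$, so this point lies in $I$.

For fixed $p$, each $q\in V\cap C$ is therefore counted at $O(\log n)$ gates of a segment tree. Every gate in question counts more than $k$ such points. Hence the tree has $\tilde O(n_C/k)$ such gates. Summing with Lemma 6(2) proves the second claim.

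It follows that the last part of (C2) creates $\tilde O(nk)$ hubs. All other hubs come in groups of $O(k)$ per fragment or per pair $(h,I)$ with $h\in H_I$.

By Lemma 5, for given $I$ and $p$ at most one gap qualifies in (a). For given $I$ and $q$ at most one gap qualifies in (b). So $I$ contributes at most $(n\,m'_I+n_C\,m_I)/k$ pairs. By (4) this is $\tilde O(n\,n_C/k)$ per segment tree, and $\tilde O(n^{3/2})$ in total. □

**Theorem 8.** *Let $\gamma$ be any norm and $(p,h,q)$ a tight hop. Then one of the hubs serves $(p,q)$, or $h$ is turning and $(p,q)$ is listed.*

*Proof.* If the ride contains a marked point, its hub serves the pair. So assume it does not. By (C1), the ride lies in the relative interior of a fragment $S$, and the leaf of $S$ contains neither $p$ nor $q$. We regard $h$ as a lane of $S$.

Let $C$ be the deepest cell in the chain of $S$ that contains $p$ or $q$, and let $C'$ be the next cell. After reversing the hop if necessary, $q\in C$. Then $p,q\notin C'$ and $q\in\ell^+$. The last leg starts in $C'$, so it meets $\ell$ in a point $y\in C$, and $v$ points into $\ell^+$. Orient $\ell$ so that $\operatorname{out}$ increases.

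The segment $\ell\cap\mathrm{Out}_h$ is the projection of $S$ along $v$ and has $y$ in its relative interior. Hence the window of $h$ has positive length. There is thus a gate $I=[z_0,z_1]$ with $y\in I$ and $h\in H_I$.

**Crossing lanes.** The ride contains $\operatorname{out}(y)$ but neither of the marks $\operatorname{out}(z_0),\operatorname{out}(z_1)$. So $p$ enters $h$ at $I$. Since $q\in T(h,I)$ and $\operatorname{out}(q)$ is not marked, $h$ is heavy. Let $h'$ be the lane chosen for $p$ in (C2). By Lemma 4, $(p,h',q)$ is a tight hop. Its access point is marked, so the pair is served.

**Turning lanes.** Take consecutive portals with $z\le y\le z'$. Then $z\in C'$ and $\operatorname{out}(z)\le\operatorname{out}(q)$. If $\operatorname{in}(p)\le\operatorname{in}(z)$, a hub of Lemma 3(3) serves the pair. Otherwise
$$\operatorname{in}(z)<\operatorname{in}(p)\le\operatorname{out}(q)=\operatorname{out}(y)\le\operatorname{in}(y). \tag{5}$$
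So $h$ is regular, and some $x\in\,]z,y]$ has $\operatorname{in}(x)=\operatorname{in}(p)$.

The points $x$ and $p$ lie on the ray from the access point in direction $-u$. The access point and $x$ belong to $C'$, while $p$ does not. Hence $x$ lies on the first leg, and $p\in\ell^+$.

By (1), $A(p,y)$ and $B(x,q)$ hold. By (1) and Lemma 5, $A(p,x)$ and $B(y,q)$ fail. Monotonicity now shows that $A(p,z')$ and $B(z,q)$ hold, while $A(p,z)$ and $B(z',q)$ fail. So the pair is listed as soon as $p$ or $q$ has a foot in $]z,z'[$. There are three cases.

*Case 1: $\operatorname{out}(q)+\omega\eta(q)<\operatorname{out}(z')$.* By Lemma 2(3), a ray from $q$ with direction in $\Omega$ hits the interval $]\operatorname{out}(q),\operatorname{out}(z')[$, which lies in $S\subseteq C'$. On its way it meets $\ell$ in a foot $w\ne q$. As $\operatorname{out}$ is affine along the ray, $\operatorname{out}(y)<\operatorname{out}(w)<\operatorname{out}(z')$. So $w\in\,]z,z'[$.

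*Case 2: $\operatorname{in}(p)-\omega\eta(p)>\operatorname{in}(z)$.* A ray from $p$ with direction in $\Omega$ hits $]\operatorname{in}(z),\operatorname{in}(p)[$. This interval lies in $S$, because $\operatorname{in}(z)\ge\operatorname{out}(z)\in S$. The resulting foot $w$ of $p$ satisfies $\operatorname{in}(z)<\operatorname{in}(w)<\operatorname{in}(x)$. So $w\in\,]z,z'[$.

*Case 3: neither inequality holds.* Together with (5) this gives
$$\operatorname{in}(p)-\omega\eta(p)\le\operatorname{in}(z)\le\operatorname{out}(q),\qquad\operatorname{in}(p)\le\operatorname{out}(z')\le\operatorname{out}(q)+\omega\eta(q).$$
The hub of Lemma 3(2) created in (C3) serves the pair. □

## 5 Computing the high-speed distance

We use the following deterministic results. Where they assume general position, ties are broken by the usual symbolic perturbation.

**(F1)** For $N$ lines and a constant $r$, one can cover the plane in time $O(N)$ by $O(r^2)$ possibly unbounded triangles, the interior of each meeting at most $N/r$ of the lines [10].

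**(F2)** For $N\le m\le N^2$, an intersection of $N$ halfspaces in $\mathbb R^5$ can be preprocessed in time $O(m^{1+\varepsilon})$ so that a ray shooting query takes time $Nm^{-1/2}\log^{O(1)}N$ [1].

**(F3)** A set of affine functions on $\mathbb R^2$ can be maintained under insertions, deletions and queries for a smallest function at a point, in polylogarithmic amortized time per operation [8, Theorem 4.2].

**(F4)** The minimization diagram of $N$ semialgebraic functions on $\mathbb R^2$ of constant description complexity can be built in time $O(N^{2+\varepsilon})$, with point location in time $O(\log N)$ [2, 22].

**(F5)** Let a real function on pairs be given. Suppose that subsets of either side can be maintained under insertions, deletions and queries for a best partner of an element of the other side, in amortized time $T$. Then a minimizing pair of two sets of size at most $N$ can be maintained in amortized time $O(T\log^2N)$ per update [12].

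Put $\Phi(N,N')=(NN')^{2/3}+N+N'$. The Cauchy–Schwarz inequality gives
$$\sum_i\Phi(N_i,N_i')\le\Phi\Big(\sum_iN_i,\sum_iN_i'\Big),\qquad\text{and}\qquad\Phi(n^{3/2},n)=O(n^{5/3}). \tag{6}$$

A *planar condition* on $X\times Y$ assigns a point of $\mathbb R^2$ to each $x\in X$ and an open or closed halfplane to each $y\in Y$. It requires that the point lie in the halfplane.

**Lemma 9.** *Let $X,Y$ have size polynomial in $n$, and let $E\subseteq X\times Y$ be defined by a conjunction of $O(1)$ planar conditions. The following can be done in time $O^*(\Phi(|X|,|Y|))$.*

*(1) Partition $E$ into products $X_i\times Y_i$ with $\sum_i\Phi(|X_i|,|Y_i|)=O^*(\Phi(|X|,|Y|))$.*

*(2) Given a point of $\mathbb R^4$ for each element of one side and an affine function for each element of the other, find for every point the minimum over the functions related to it by $E$.*

*Proof.* (1) It suffices to treat one condition, since the next one can then be applied to each product. We may assume that no boundary line is vertical. We treat upper and lower, open and closed halfplanes separately. Point–line duality then allows us to exchange the two sides at any stage.

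Fix a large constant $r$, and let there be $N$ points and $N'\le N$ halfplanes. If $N'\le r^3$, output one product per halfplane. Otherwise apply (F1), and assign each point to a relatively open face of a triangle containing it. Divide the points into $O(r^2)$ groups, each within one face and of size $O(N/r^2)$.

At most $N'/r$ lines meet a face without containing it, and we recurse on each group with these halfplanes. Every other halfplane contains the whole face or misses it. This gives one product per group.

Since $rN'\le(NN')^{2/3}$, the values of $\Phi$ for the subproblems sum to at most $K\Phi(N,N')$, with $K$ independent of $r$. The work and output of one step are $O_r(\Phi(N,N'))$. The depth is $O(\log n/\log r)$, so a large $r$ gives the claim.

(2) Apply (F2) to the region below the graphs of the functions in each product, and shoot vertical rays. For $N'$ points and $N$ functions, choose $m\in[N,N^2]$ closest to $(NN')^{2/3}$. This takes time $O^*(\Phi(N,N'))$. □

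Membership in $\mathrm{In}_h$ or $\mathrm{Out}_h$ is a conjunction of planar conditions. An inequality such as $\operatorname{in}(p)\le\operatorname{in}(z)$ is a planar condition between the pair $(p,z)$ and the lane, because it restricts $z-p$ to a halfplane.

**Lemma 10.** *For a fixed semialgebraic norm, the hubs and the listed pairs can be computed in time $O^*(n^{5/3})$.*

*Proof.* Gates, sorted feet, portals, (C1) and (C3) take time $\tilde O(n^{3/2})$ in total.

For (C2), apply Lemma 9(1) in each segment tree to $V\cap C\cap\ell^+$ and the pairs $(h,I)$. This counts every set $T(h,I)$, and the light sets can be read off from the products.

To find who enters heavy lanes, make all gates the leaves of one balanced binary tree. For a node $\sigma$, let $Y_\sigma$ be the set of heavy pairs $(h,I)$ with $I$ below $\sigma$. Let $X_\sigma$ be the set of points of $V$ that enter one of them. Lemma 9(1) computes $X_\sigma$ from the set of the parent, or from $V$ at the root. At the leaves it also yields the lanes of smallest slope. By Lemma 7 and (4),
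$$\sum_\sigma|X_\sigma|=\tilde O(n^{3/2}),\qquad\sum_\sigma|Y_\sigma|=\tilde O(n).$$
By (6) the time is $O^*(n^{5/3})$.

In (C4), rule (a) lists nothing unless $m'_I\ge k$. This holds for $\tilde O(n_C/k)$ gates of a segment tree. At each of them we find the gap of every $p$ by binary search over the portals, using Lemma 5. Rule (b) lists nothing unless $m_I\ge k$. This holds for $\tilde O(n/k)$ gates of a tree, and each needs at most $n_C$ searches.

There are $\tilde O(n^{3/2})$ searches altogether, which we run simultaneously in $O(\log n)$ rounds. Deciding $A(p,z)$ or $B(z,q)$ means minimizing the affine function $c_h$ over the regular lanes of $H_I$ under two planar conditions. By Lemma 9(2), (4) and (6), a round takes time $O^*(n^{5/3})$. The pairs are then read off from the sorted feet. □

We can now prove the main result.

**Theorem 11.** *Let $\gamma$ be a fixed semialgebraic norm and let $\varepsilon>0$. Let $H$ and $V$ be as in Section 2, with $n=|V|+|H|$, and let $\emptyset\ne X\subseteq V$. The values $\min_{x\in X}d_H(x,q)$ for all $q\in V$, and a forest of shortest paths attaining them, can be computed deterministically in time $O(n^{5/3+\varepsilon})$ on an algebraic real RAM.*

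*Proof.* We define a directed graph $G$ whose nodes are the points of $V$ and the hubs. It has three kinds of arcs.

1. For all $p,q\in V$ there is an arc of length $\gamma(q-p)$.

2. For each listed pair $(p,q)$ there is an arc of length $\min_hc_h(p,q)$. The minimum is over the turning lanes of roads with $p\in\mathrm{In}_h$, $q\in\mathrm{Out}_h$, $\operatorname{in}(p)\le\operatorname{in}(q)$ and $\operatorname{out}(p)\le\operatorname{out}(q)$. The arc is omitted if there is no such lane. These triples are safe by Lemma 2(2). By (2) they include all turning hops from $p$ to $q$.

3. For each hub $(h,P,Q)$ with $P\cap V\ne\emptyset$, write $c_h(p,q)=\alpha(p)+\beta(q)$ with affine $\alpha,\beta$, normalized so that $\min_{P\cap V}\alpha=0$. Safety gives $\beta\ge0$ on $Q$. There is an arc of length $\alpha(p)$ from each $p\in P\cap V$ to the hub, and one of length $\beta(q)$ from the hub to each $q\in Q\cap V$.

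Lemma 9(2) computes the minima of the second kind in time $O^*(n^{5/3})$. It also computes the normalizations, since $\alpha(p)$ is linear in the three coefficients of $\alpha$.

**Distances in $G$.** All lengths are nonnegative. Every passage from one point of $V$ to the next is a walk or a safe triple. So it can be replaced by a walk or hop that is no longer, and distances in $G$ are at least $d$. By Theorems 1 and 8 they are at most $d$. Thus $G$ realizes $d$ on $V$, and its shortest paths translate into shortest paths in the plane.

**Searching $G$.** We run Dijkstra's algorithm from $X$, keeping the arcs of the second kind explicitly. By Lemma 9(1), the arcs of the third kind split into products of a set of tails and a set of heads. The sizes of these sets sum to $O^*(n^{5/3})$. The arcs of the first kind form one further product $V\times V$.

For each product we maintain, by (F5), the best arc from a settled tail to an unsettled head. The value of an arc is the label of its tail plus its length. A heap of these arcs and the relevant explicit arcs yields the next node to settle. A newly settled node is inserted as a tail, and deleted as a head, in the products containing it.

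In a product of the third kind, the value of an arc has the form
$$\varphi(p)+\psi(\rho)+\langle p,g_\rho\rangle,$$
where $p\in V$, $\rho$ is the hub, and $g_\rho\in\mathbb R^2$ is the gradient of its function $\alpha$ or $\beta$. A best partner on either side is found by (F3). There are $O^*(n^{5/3})$ updates, each of polylogarithmic amortized cost.

In $V\times V$, a best partner minimizes a function of the form $\gamma(\,\cdot-p)+\text{const}$. Divide $V$ into $O(n^{2/3})$ fixed groups of $O(n^{1/3})$ points. Represent a subset of $V$ by the diagrams (F4) of its intersections with the groups. An update rebuilds one diagram, and a query inspects all of them. Both take time $O^*(n^{2/3})$. This product has $O(n)$ updates, so it too costs $O^*(n^{5/3})$. □

## 6 The case of finitely many candidate sites

Let $X$ be a finite set of sites, and let $V$ contain $X$ and the $M$ demand points.

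**Corollary 12.** *Under the assumptions of Theorem 11 the following hold.*

*(1) The value $\sum_mw_m\min_{x\in X}d_H(a_m,x)$ and a nearest site for every demand point can be found in time $O(n^{5/3+\varepsilon})$. In particular, $f_H$ can be evaluated at a given point in this time.*

*(2) The problems $1/\mathbb R^2/(H,\Lambda)/d_H/\sum$ and $1/\mathbb R^2/(H,\Lambda)/d_H/\max$, with the facility restricted to $X$, can be solved exactly in time $O(\min\{M,|X|\}\,n^{5/3+\varepsilon})$.*

*Proof.* Part (1) is one application of Theorem 11. For (2), apply the theorem once from each demand point or once from each site, whichever needs fewer runs. Since $d_H$ is symmetric, this gives all $M|X|$ distances. □

For example, if the number of demand points is bounded, the best vertex of the network for a new facility is found in subquadratic time.

## 7 Conclusion

High-speed distances for the Euclidean norm, and for every fixed semialgebraic norm, can be computed exactly without constructing the quadratically many access and exit points. About $n^{3/2}$ hubs and pairs suffice, and they can be found and searched in time $O(n^{5/3+\varepsilon})$.

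Several questions remain. The loss from $n^{3/2}$ to $n^{5/3}$ comes from the general-purpose data structures of Section 5 and may be avoidable. Symmetry of $\gamma$ gave $\tau\ge0$, so non-symmetric gauges need a further argument. Barriers, which the quadratic method of [13] allows, are not covered. Finally, we have not treated the minimization of $f_H$ over the whole plane. For the Euclidean norm, its complexity is a natural next question.
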